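# Polynomial Convergence of Joint PSRO with Inscribed Ellipsoid Meta-Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Policy-Space Response Oracles (JPSRO) is known to reach a coarse correlated equilibrium (CCE) or a correlated equilibrium (CE) of an n-player, general-sum extensive form game, but only with an exponential bound on the number of iterations. We give a meta-solver under which JPSRO reaches an $\epsilon$-CCE in $O(r^2\log^2(2r/\epsilon))$ iterations, and an exact CCE in polynomial time. Here $r$ is a rank parameter, at most the number of sequences plus the number of players. The meta-solver never sees the game tree. Applied recursively, it reaches an $\epsilon$-CE in $(r\log(2r/\epsilon))^{O(1/\epsilon)}$ iterations. We also prove that no polynomial bound is possible for CEs: in some two-player games, every meta-solver needs exponentially many iterations even at inverse-polynomial accuracy.

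## 1 Introduction

JPSRO (Marris et al., 2021) trains a population of policies by alternating two steps. A meta-solver (MS) picks a distribution over the joint policies found so far, and each player adds a best response (BR) to it. The main theorems of Marris et al. state that, with suitable MSs and BR operators, this process reaches a CCE or a CE. Both proofs rest on the finiteness of the set of deterministic policies, so both bounds are exponential in the size of the game.

We show that changing the MS makes the CCE bound polynomial, and that no change of MS does this for CEs.

| Target | Marris et al. | This work |
|---|---|---|
| $\epsilon$-CCE | exponential | $O(r^2\log^2(2r/\epsilon))$ iterations |
| Exact CCE | exponential | polynomial time |
| $\epsilon$-CE | exponential | $(r\log(2r/\epsilon))^{O(1/\epsilon)}$ iterations |
| $\epsilon$-CE, lower bound for every MS | none | $2^{r^{\Omega(1)}}$ iterations at $\epsilon=1/\mathrm{poly}(r)$ |

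Section 2 fixes notation. Section 3 defines the inscribed ellipsoid (IE) meta-solver, and Section 4 states its properties. Section 5 gives the convergence theorems and the lower bound. The appendices contain the full proofs.

The closest work concerns algorithms that access a game through BRs. Assos et al. (2023) find $\epsilon$-CCEs of very general games, with an iteration bound exponential in $1/\epsilon$ and in a sequential dimension. Zhang and Sandholm (2024) prove exponential lower bounds for double oracle, under adversarial tie-breaking in the case of game trees, and ask whether a modification runs in polynomially many iterations. Li and Huang (2026) show that changing the MS suffices on one of those zero-sum families. They also show that every MS is slow on "bigger-number" games, whose rank is exponential in their description size. XDO (McAleer et al., 2021) has a polynomial iteration bound for two-player zero-sum games, but it recombines policies inside the tree.

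A second line of work assumes access to the strategy sets themselves. The ellipsoid-against-hope method (Papadimitriou and Roughgarden, 2008) then computes exact CCEs of extensive form games (Huang and von Stengel, 2008; Farina and Pipis, 2024). It separates over the strategy polytope, whereas JPSRO can only optimize in directions produced by opponents it has already found. Dagan et al. (2024) and Peng and Rubinstein (2024) compute $\epsilon$-CEs in polynomial time for fixed $\epsilon$, and our CE upper bound uses their recursion. PPAD-hardness is known for CEs of bounded support in polytope games (Anagnostides et al., 2026) and extensive form games (Cheval et al., 2026). Our lower bound concerns only populations grown by BRs, but it is unconditional and restricts neither the support nor the running time of the MS.

## 2 Preliminaries

### 2.1 Correlated Equilibrium

Consider a finite game with $n$ players and expected payoffs $G_p\in[0,1]$. Let $\Pi_p^*$ be the set of policies of player $p$. We identify a stochastic policy with a distribution over deterministic ones, and extend payoffs linearly to distributions. All distributions have finite support.

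A distribution $\sigma$ over joint policies is an **$\epsilon$-CE** if

$$\mathbb E_{\pi\sim\sigma}\big[G_p(\phi(\pi_p),\pi_{-p})-G_p(\pi)\big]\le\epsilon$$

for all players $p$ and all maps $\phi:\Pi_p^*\to\Pi_p^*$. It is an **$\epsilon$-CCE** if this holds for all constant maps. Exact equilibria have $\epsilon=0$. Elsewhere $0<\epsilon\le1$.

Let $d_p$ be the rank of the matrix $G_p(\pi_p,\pi_{-p})$ with rows $\pi_p$ and columns $\pi_{-p}$. The MS is given an integer

$$r\ge\sum_p(d_p+1).$$

In an extensive form game with perfect recall, $G_p$ is linear in the sequence form of $\pi_p$. Hence $d_p$ is at most the number of sequences of player $p$.

### 2.2 Joint Policy-Space Response Oracles (JPSRO)

JPSRO starts from one policy $\pi_p^0$ per player. At iteration $t$, the MS sees the payoffs on the current joint population $\Pi^{0:t}=\prod_p\Pi_p^{0:t}$, called the meta-game, and outputs a distribution $\sigma^t$ on it. We allow the MS to keep state between iterations.

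In JPSRO(CCE), each player adds a BR to the marginal $\sigma^t(\pi_{-p})$. In JPSRO(CE), each player adds a BR to $\sigma^t(\pi_{-p}\mid\pi_p)$ for every $\pi_p$ of positive probability. BRs are exact unless stated otherwise, and ties are broken arbitrarily.

## 3 The IE Meta-Solver and its Computation

Throughout, a scalar added to or compared with a vector acts on every coordinate. For a sufficiently large absolute constant $C$, set

$$c=\frac1{75},\qquad T=\lceil Cr\log(2r/\epsilon)\rceil,\qquad\delta=\frac{\epsilon}{4T+7}.$$

### 3.1 Rows and Columns

The CCE constraints form a matrix with a row for each deviation $y=(p,\pi_p')$ and a column for each joint policy $\pi$:

$$A(y,\pi)=G_p(\pi_p',\pi_{-p})-G_p(\pi).$$

Its entries lie in $[-1,1]$. The block of player $p$ has rank at most $d_p+1$, so $A$ has rank at most $r$. One row $y_0=(1,\pi_1^0)$ is known at the start, and two operations reveal more of the matrix.

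- **Row$(\sigma)$** takes a distribution on known columns and returns a row $y$ with $A(y,\sigma)\ge\sup_{y'}A(y',\sigma)-\delta$.
- **Col$(\lambda)$** takes a distribution on known rows and returns a column $z$ with $A(\lambda,z)\le0$.

Row costs one iteration of JPSRO(CCE): output $\sigma$ and select the BR with the largest gain.

Col costs no iteration. Let $\lambda_p$ be the mass that $\lambda$ gives to player $p$. Let $x_p$ be the conditional distribution of that player's deviation, or $\pi_p^0$ if $\lambda_p=0$. The product distribution $x$ satisfies

$$A(\lambda,x)=\sum_p\lambda_p\big(G_p(x_p,x_{-p})-G_p(x)\big)=0,\tag{1}$$

so some joint policy in its support is a valid reply. This identity goes back to Hart and Schmeidler (1989), and the passage to a single joint policy is due to Jiang and Leyton-Brown (2015).

Col need not return the *best* column. That would require optimizing over all players jointly, which is NP-hard (Farina and Pipis, 2024). This is the obstacle to treating $A$ as a zero-sum game with two BR oracles.

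### 3.2 Potential

For a positive definite $m\times m$ matrix $Q$, let

$$\varphi(Q)=\operatorname{tr}Q-\log\det Q-m\ \ge0.$$

For a matrix $M$ with $m$ rows and with columns $M_j$, define

$$\Psi_M(u)=\inf\Big\{\varphi(Q):\ Q\succ0,\ \ 5\sqrt{M_j^TQM_j}\le u_j\ \text{ for all }j\Big\},$$

where $\inf\emptyset=\infty$. If $u$ lists the slacks of a point in some linear constraints, then $\Psi_M(u)$ is small when a large ellipsoid fits around that point. This is a regularized version of the potential in the method of inscribed ellipsoids (Tarasov, Khachiyan and Erlikh, 1988). We will evaluate it on observed payoffs, so it requires no coordinates for policies.

### 3.3 Algorithms

For a list $J$ of known columns, write $A(\lambda,J)=(A(\lambda,z))_{z\in J}$, and let $\Delta(J)$ be the set of distributions on $J$.

The inner routine receives a nonempty, convex, upward closed set $U\subseteq\{u\in\mathbb R^J:u\ge\delta\}$. It either finds a mixture of rows that nearly lies in $U$, or finds a distribution $\sigma$ that nearly separates all rows from $U$. Define

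$$h(\sigma)=\inf_{u\in U}\sigma^Tu,\qquad K=\{(\sigma,s):\sigma\in\Delta(J),\ 0\le s\le\min(2,h(\sigma))\},\qquad g_y=(-A(y,J),\,1).$$

The set $K$ is compact and convex, and $g_y^T(\sigma,s)=s-A(y,\sigma)$.

**Algorithm 1: Search$(J,U)$**

1. Set $R\gets\{y_0\}$.
2. Let $N$ be the matrix with columns $g_y$, $y\in R$. Let $w=\max_{x\in K}\min_{y\in R}g_y^Tx$.
3. If $w\le\delta/2$, return some $\lambda\in\Delta(R)$ with $A(\lambda,J)+\delta\in U$.
4. Choose $x=(\sigma,s)\in K$ that minimizes $\Psi_N(N^Tx)$ to within $c$. Set $y\gets\mathrm{Row}(\sigma)$.
5. If $A(y,\sigma)<s$, return $\sigma$. Otherwise add $y$ to $R$ and go to step 2.

To allow for numerical error, step 3 may take either branch when $\delta/4\le w\le\delta/2$.

**Algorithm 2: IE**

1. Set $L\gets(y_0)$, $J\gets(\mathrm{Col}(y_0))$ and $\ell\gets0$.
2. For phases $t=1,\dots,T$:
   - Let $M$ consist of the rows $A(\lambda,J)$, $\lambda\in L$, and a row of ones.
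   - Call Search with $U=\{u:\Psi_M(u-4t\delta)\le\ell+c\}$.
   - If it returns $\sigma$, set $\ell\gets\ell+c$.
   - If it returns $\lambda$, append $\lambda$ to $L$ and $\mathrm{Col}(\lambda)$ to $J$.
3. Return the output of Search with $U=\{u:u\ge(4T+6)\delta\}$.

## 4 Properties of IE

The results of this section hold for any matrix $A$ of rank at most $r$, with entries in $[-1,1]$, that is equipped with Row and Col. They are proved in Appendix A.

### 4.1 Monotonicity and Range

**Lemma 1 (Monotonicity and Range).**

(a) $\Psi_M$ is nonnegative, convex and non-increasing in $u$. It is infinite unless $u\ge0$, and it is zero for large $u$.

(b) $\Psi_M(u)$ does not decrease when a row is appended to $M$, or when a column is appended together with a coordinate of $u$.

(c) If $M$ has $m$ rows, rank at most $r+1$ and entries in $[-1,1]$, and $u\ge\rho$ with $0<\rho\le1$, then $\Psi_M(u)\le(r+1)\log(25m/\rho^2)$.

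By (a), the sets $U$ in Algorithm 2 are legal inputs to Search.

### 4.2 Progress of a Cut

Cutting off a near-minimizer of the potential raises the potential by a constant. The next lemma states this using only midpoints. It therefore applies when the minimization is restricted to a convex set, including one that we cannot describe.

**Lemma 2 (Cut).** Let $M'$ arise from $M$ by appending zero or more rows and then one nonzero column $g$. Suppose $\|x-x'\|_2^2\le6$ and $g^Tx\le0$. Let $a$ and $b$ be $M'^Tx$ and $M'^Tx'$ with their last coordinates deleted. If $\Psi_M(a)<\infty$, then

$$\Psi_{M'}(M'^Tx')\ \ge\ 2\,\Psi_M\Big(\frac{a+b}2\Big)-\Psi_M(a)+3c.$$

### 4.3 Oracle Complexity

**Lemma 3 (Search).** Algorithm 1 is well defined and makes $O(r\log(2|J|/\delta))$ calls to Row. If it returns $\sigma$, then $A(y,\sigma)<h(\sigma)+\delta$ for every row $y$, known or not.

**Theorem 1 (Oracle Complexity).** Algorithm 2 returns $\sigma\in\Delta(J)$ with $A(y,\sigma)<\epsilon$ for every row $y$. It makes at most $T+1$ calls to Col and $O(T^2)$ calls to Row.

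## 5 Convergence to Equilibria

We outline the arguments here and give complete proofs in Appendices B and C.

### 5.1 Coarse Correlated Equilibria

Running times count one step for a BR, and one step for the expected return of independent mixtures of known policies. For fixed $n$, that return can be computed from the meta-game in polynomial time. In an explicit tree with perfect recall, both operations take polynomial time for every $n$.

**Theorem 2 (Polynomial CCE Convergence).** From any initial policies, JPSRO(CCE) with the IE meta-solver outputs an $\epsilon$-CCE of the full game within $O(r^2\log^2(2r/\epsilon))$ iterations. This remains true if each BR is suboptimal by up to $\delta=\Theta(\epsilon/(r\log(2r/\epsilon)))$. The running time is polynomial in $r$, $\log(1/\epsilon)$ and the bit length of the payoffs.

**Theorem 3 (Exact CCE Convergence).** Suppose that the payoffs of deterministic joint policies are multiples of $1/H$ for a given integer $H$, and that the initial policies and BRs are deterministic. Then JPSRO(CCE) has an MS that outputs an exact CCE in time polynomial in $r$ and $\log H$.

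For a game tree with rational data, $H$ can be the product of all denominators, so the time is polynomial in the description of the game.

Theorem 2 follows from Theorem 1 and Section 3.1. For Theorem 3, a small enough $\epsilon$ forces the list $J$ to support an exact CCE, which further BRs then locate.

### 5.2 Correlated Equilibria

**Theorem 4 (CE Convergence).** JPSRO(CE) has an MS that, from any initial policies, outputs an $\epsilon$-CE of the full game within $\big(C'r\log(2r/\epsilon)\big)^{\lceil1/\epsilon\rceil+3}$ iterations, where $C'$ is an absolute constant.

This MS nests about $1/\epsilon$ copies of IE, each implementing Col for the copy above it. The next theorem shows that exponential dependence on a power of $1/\epsilon$ cannot be avoided.

**Theorem 5 (CE Lower Bound).** For every $k\ge2$, there is a two-player extensive form game with perfect recall and $\mathrm{poly}(k)$ nodes, and an $\epsilon=1/\mathrm{poly}(k)$, with the following property. Start JPSRO from the uniform policies, with any MS, either BR operator and any tie-breaking. Then for every $t<2^k$, no distribution on $\Pi^{0:t}$ is an $\epsilon$-CE.

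In this game a policy announces $k$-bit numbers. A BR can advance the largest announced number by at most one. Until the numbers run out, every BR also bets that its numbers usually exceed the opponent's. The two players cannot both win these bets, so one of them gains by following the recommendation with the bets removed.

## 6 Discussion

The separation between CCEs and CEs concerns which policies BRs can reach. The proof of Theorem 5 still applies if each iteration adds every BR to every distribution on the population. The game even has an obvious pure Nash equilibrium, so the obstacle is not the difficulty of computing one.

The intermediate outputs of IE are queries and need not be equilibria of the meta-game. Theorem 2 therefore does not bound the running time of the maximum Gini or maximum welfare MSs, and it makes no claim about welfare.

At least linear dependence on $r$ is necessary for CCEs. This follows from the zero-sum bound of Li and Huang (2026, Proposition 3.9), since the marginals of an $\epsilon$-CCE of a two-player constant-sum game form a $2\epsilon$-Nash equilibrium. We leave open the optimal exponent of $r$ in Theorem 2 and the optimal power of $1/\epsilon$ in the exponent of Theorem 4.

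## 7 Conclusions

With the IE meta-solver, individual best responses and expected returns suffice to find an exact CCE of an n-player, general-sum extensive form game in polynomial time. For CEs, polynomially many iterations suffice at each fixed accuracy. At inverse-polynomial accuracy, JPSRO needs exponentially many iterations in the worst case under every meta-solver.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Anagnostides, I., Daskalakis, C., Farina, G., Golowich, N., Sandholm, T., and Zhang, B. H. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.
- Assos, A., Attias, I., Dagan, Y., Daskalakis, C., and Fishelson, M. Online learning and solving infinite games with an ERM oracle. COLT, 2023.
- Cheval, V., Horn, F., Paul, S., and Shirmohammadi, M. Computing normal-form correlated equilibria in extensive-form games is in PPAD. arXiv:2611.34897, 2026.
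- Cormode, G. and Muthukrishnan, S. An improved data stream summary: the count-min sketch and its applications. J. Algorithms, 2005.
- Dagan, Y., Daskalakis, C., Fishelson, M., and Golowich, N. From external to swap regret 2.0. STOC, 2024.
- Farina, G. and Pipis, C. Polynomial-time computation of exact Φ-equilibria in polyhedral games. NeurIPS, 2024.
- Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Hart, S. and Schmeidler, D. Existence of correlated equilibria. Math. Oper. Res., 1989.
- Huang, W. and von Stengel, B. Computing an extensive-form correlated equilibrium in polynomial time. WINE, 2008.
- Jiang, A. X. and Leyton-Brown, K. Polynomial-time computation of exact correlated equilibrium in compact games. Games Econ. Behav., 2015.
- Karp, R. M. and Rabin, M. O. Efficient randomized pattern-matching algorithms. IBM J. Res. Dev., 1987.
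- Li, B. and Huang, L. Interior meta-solvers break an exponential double oracle barrier. arXiv:2612.39194, 2026.
- Marris, L., Muller, P., Lanctot, M., Tuyls, K., and Graepel, T. Multi-agent training beyond zero-sum with correlated equilibrium meta-solvers. ICML, 2021.
- McAleer, S., Lanier, J., Wang, K., Baldi, P., and Fox, R. XDO: A double oracle algorithm for extensive-form games. NeurIPS, 2021.
- Papadimitriou, C. H. and Roughgarden, T. Computing correlated equilibria in multi-player games. J. ACM, 2008.
- Peng, B. and Rubinstein, A. Fast swap regret minimization and applications to approximate correlated equilibria. STOC, 2024.
- Shapley, L. S. and Snow, R. N. Basic solutions of discrete games. *Contributions to the Theory of Games I*, 1950.
- Tarasov, S. P., Khachiyan, L. G., and Erlikh, I. I. The method of inscribed ellipsoids. Soviet Math. Doklady, 1988.
- Zhang, B. H. and Sandholm, T. Exponential lower bounds on the double oracle algorithm in zero-sum games. IJCAI, 2024.

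## A Proofs of IE Properties

### A.1 Monotonicity and Range

*Proof of Lemma 1.* (a) Write $Q=B^2$ with $B\succ0$. The objective becomes $\|B\|_F^2-2\log\det B-m$ and the constraints become $5\|BM_j\|_2\le u_j$. This program is jointly convex in $(B,u)$, so $\Psi_M$ is convex. For large $u$, the choice $Q=I$ is feasible. The remaining claims are immediate.

(b) A new column only adds a constraint. For new rows, take a positive definite matrix and its Schur complement on the old rows:

$$Q'=\begin{pmatrix}P&X\\X^T&D\end{pmatrix},\qquad S=P-XD^{-1}X^T.$$

Since $\det Q'=\det S\det D$ and $S\preceq P$, we have $\varphi(Q')\ge\varphi(S)+\varphi(D)$. Also, $f^TSf$ is the minimum of $f'^TQ'f'$ over all extensions $f'$ of $f$. Thus

$$\varphi(S)\le\varphi(Q'),\qquad f^TSf\le f'^TQ'f'.\tag{2}$$

So a feasible $Q'$ yields a feasible $S$ of no greater cost.

(c) Let $Q$ act as $\rho^2/(25m)$ times the identity on the column space of $M$, and as the identity on its orthogonal complement. It is feasible because $\|M_j\|_2^2\le m$, and its cost is at most the stated bound. ∎

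### A.2 Progress of a Cut

*Proof of Lemma 2.* We may assume that the left side is finite. Take $Q$ feasible for $\Psi_M(a)$ and $Q'$ feasible for $\Psi_{M'}(M'^Tx')$. In particular, $a,b\ge0$. Put

$$v=x'-x,\qquad Q''=Q'+vv^T/400.$$

We have $g^Tv\ge g^Tx'\ge5\sqrt{g^TQ'g}>0$. By Cauchy–Schwarz, $v^TQ'^{-1}v\ge25$, so $\det Q''\ge\frac{17}{16}\det Q'$. Therefore

$$\varphi(Q'')\le\varphi(Q')+\tfrac6{400}-\log\tfrac{17}{16}\le\varphi(Q')-3c.$$

Let $S$ be the Schur complement of $Q''$ on the rows of $M$, with $S=Q''$ if no row was appended. By (2),

$$\varphi(S)\le\varphi(Q')-3c,\qquad25\,M_j^TSM_j\le b_j^2+\tfrac1{16}(a_j-b_j)^2.$$

Write $Q=XX^T$ and $S=XDX^T$ with $D$ positive diagonal, and let $W=XD^{1/2}X^T$. Then $W\preceq(Q+S)/2$ and $\det W=\sqrt{\det Q\det S}$. It follows that

$$2\varphi(W)\le\varphi(Q)+\varphi(S)\le\varphi(Q)+\varphi(Q')-3c.\tag{3}$$

Cauchy–Schwarz gives $(f^TWf)^2\le(f^TQf)(f^TSf)$ for every $f$. Hence

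$$\big(25\,M_j^TWM_j\big)^2\le a_j^2\Big(b_j^2+\tfrac1{16}(a_j-b_j)^2\Big)\le\Big(\frac{a_j+b_j}2\Big)^4.$$

The last step holds because the difference of the two sides is $(a_j-b_j)^2(6a_jb_j+b_j^2)/16\ge0$. So $W$ is feasible for $\Psi_M((a+b)/2)$. Taking infima over $Q$ and $Q'$ in (3) completes the proof. ∎

### A.3 Search

*Proof of Lemma 3.* Suppose $w\le\delta/2$. For each $\sigma$, taking $s=\min(2,h(\sigma))$ gives

$$\min(2,h(\sigma))\le\max_{y\in R}A(y,\sigma)+\delta/2<2.$$

So the same upper bound holds for $h(\sigma)$. By the minimax theorem,

$$\inf_{\lambda\in\Delta(R),\,u\in U}\ \max_{\sigma\in\Delta(J)}\sigma^T\big(u-A(\lambda,J)\big)\le\delta/2.$$

As $U$ is upward closed, the $\lambda$ required in step 3 exists.

If step 5 returns $\sigma$, every row $y'$ satisfies $A(y',\sigma)\le A(y,\sigma)+\delta<s+\delta\le h(\sigma)+\delta$.

To count calls, let $\psi=\inf_{x\in K}\Psi_N(N^Tx)\ge0$. The matrix $N$ has $|J|+1$ rows and rank at most $r+1$. Whenever step 4 is reached, $w\ge\delta/4$, so Lemma 1(c) gives

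$$\psi\le(r+1)\log\big(400(|J|+1)/\delta^2\big).$$

If step 5 adds $y$, then $g_y^Tx\le0$. Every $x'\in K$ satisfies $\|x-x'\|_2^2\le2+4$ and $(x+x')/2\in K$. By Lemma 2, the new value of $\psi$ is at least $2\psi-(\psi+c)+3c=\psi+2c$. The bound on the number of calls follows. ∎

### A.4 Oracle Complexity

*Proof of Theorem 1.* Call a phase a $\sigma$-phase or a $\lambda$-phase according to the output of Search. We show that $\ell$ is a lower bound on the potential, and that enough phases increase it.

**Step 1: an invariant.** At the start of phase $t$, every distribution $\lambda$ on rows, known or not, satisfies

$$\Psi_M\big(A(\lambda,J)-4t\delta\big)\ge\ell.\tag{4}$$

This holds for $t=1$ because $\ell=0$. A $\lambda$-phase preserves it by Lemma 1(a,b). In a $\sigma$-phase, Lemma 3 gives $\sigma^T(A(\lambda,J)-\delta)<h(\sigma)$, so $A(\lambda,J)-\delta\notin U$. That is,

$$\Psi_M\big(A(\lambda,J)-(4t+1)\delta\big)>\ell+c,$$

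which implies (4) for the next phase. In particular, (4) holds with $t=T+1$ after the loop.

**Step 2: few mixtures are fresh.** We use the determinant argument familiar from linear bandits (Abbasi-Yadkori et al., 2011). Let $\lambda_0,\lambda_1,\dots$ be the final list $L$, and let $f_i$ be the vector of values of $\lambda_i$ on the final list of columns. Set

$$V_i=\delta^2I+\sum_{j<i}f_jf_j^T.$$

Call $\lambda_i$ *fresh* if $f_i^TV_i^{-1}f_i>1$. In that case $\det V_{i+1}>2\det V_i$. The matrix $\sum_if_if_i^T$ has rank at most $r$ and trace at most $(T+1)^2$. So the number of fresh mixtures is at most

$$E=r\log_2\big(1+(T+1)^2/\delta^2\big).$$

Suppose $\lambda_i$ is not fresh. Write $V_i=FF^T$ with $F=[f_0,\dots,f_{i-1},\delta I]$. The vector $F^TV_i^{-1}f_i$ has norm at most one, and $F$ maps it to $f_i$. Its first $i$ coordinates therefore form a vector $v$ with

$$\|v\|_2\le1,\qquad\Big\|f_i-\sum_{j<i}v_jf_j\Big\|_\infty\le\delta.\tag{5}$$

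**Step 3: the second of two consecutive $\lambda$-phases returns a fresh mixture.** Let phases $t$ and $t+1$ use $(M,J)$ and $(M',J')$ and return $\lambda$ and $\lambda'$. They use the same $\ell$. Suppose $\lambda'$ is not fresh, and take $v$ from (5).

Let $e_\lambda$ and $e_{\mathbf1}$ be the unit vectors of the row $\lambda$ and of the row of ones in $M'$. Set

$$x=e_\lambda-(4t-1)\delta\,e_{\mathbf1},\qquad x'=v-(4t+2)\delta\,e_{\mathbf1}.$$

Then $\|x-x'\|_2^2\le4+9\delta^2\le6$. The new column $g$ satisfies $g^Tx\le A(\lambda,\mathrm{Col}(\lambda))\le0$. Define $a$ and $b$ as in Lemma 2. Since $a=A(\lambda,J)+\delta-4t\delta$, phase $t$ guarantees $\Psi_M(a)\le\ell+c$.

By (5),

$$A(\lambda',J')-(4t+3)\delta\ \le\ M'^Tx'\ \le\ A(\lambda',J')-(4t+1)\delta.$$

The left inequality and the guarantee of phase $t+1$ give $\Psi_{M'}(M'^Tx')\le\ell+c$. The right inequality gives

$$\frac{a+b}2\le A\Big(\frac{\lambda+\lambda'}2,J\Big)-4t\delta,$$

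so $\Psi_M((a+b)/2)\ge\ell$ by (4). Lemma 2 now yields $\Psi_{M'}(M'^Tx')\ge\ell+2c$, a contradiction.

**Step 4: termination.** Let $T_\sigma$ be the number of $\sigma$-phases. At most $T_\sigma+1$ of the $\lambda$-phases do not immediately follow another $\lambda$-phase. By Steps 2 and 3, at most $E$ do. Hence $T\le2T_\sigma+1+E$, and after the loop

$$\ell=cT_\sigma\ge\frac c2(T-1-E)>(r+1)\log\big(25(T+2)/\delta^2\big).$$

The last inequality holds for a large absolute $C$, because both $E$ and the right side are $O(r\log C+r\log(2r/\epsilon))$.

If the final Search returned $\lambda$, we would have $A(\lambda,J)-4(T+1)\delta\ge\delta$. As $M$ has at most $T+2$ rows, Lemma 1(c) would contradict (4). So it returns $\sigma$, and Lemma 3 gives $A(y,\sigma)<(4T+7)\delta=\epsilon$ for all $y$. There are $T+1$ calls to Search, each with $O(T)$ calls to Row. ∎

## B Proofs of JPSRO Convergence

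### B.1 Proof of Polynomial CCE Convergence

*Proof of Theorem 2.* Implement Row and Col as in Section 3.1. If each BR has error at most $\delta$, the one with the largest gain is a valid reply to Row. Every entry of $A$ that the algorithms read is a difference of meta-game entries. The returned $\sigma$ is the last query to Row, so it is an output of the MS. Theorem 1 gives the iteration bound.

It remains to bound the running time. To implement Col, start from (1) and fix the players' policies one at a time without increasing the conditional expectation. This takes polynomially many expected returns.

The other steps are convex programs. We use the fact that a convex function can be approximately minimized over a convex body, given weak membership and evaluation oracles and inner and outer balls. The time is polynomial in the dimension and in the bit lengths of the balls and the accuracy (Grötschel et al., 1988, Theorem 4.3.13). Use the variable $B=Q^{1/2}$ from Appendix A.1, and take balls relative to affine hulls.

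- Evaluating $h$ and finding $\lambda$ in step 3 of Search are convex programs over $\{B\succ0:\varphi(B^2)\le\ell+c\}$ and a simplex. The first set contains a ball of constant radius around $I$. In the final Search, $h$ is constant and step 3 is a linear program.
- Estimating $w$ is a convex program over $K$, which contains $\Delta(J)\times[0,\delta]$.
- Step 4 is a convex program in $(x,B)$. It is reached only if $w\ge\delta/4$. Move a near-maximizer for $w$ slightly into the interior of $K$, and take $B$ to be a small multiple of $I$. This gives a feasible ball of radius $(\delta/T)^{O(1)}$ inside a sublevel set of polynomial height, to which we restrict the program.

All these sets have polynomial diameter. The algorithms need only additive accuracy $\Omega(\delta)$. An approximate solution can be moved toward the inner ball and rounded to a fixed polynomial number of bits, which makes it exactly feasible. Bit lengths therefore do not grow between phases. ∎

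### B.2 Proof of Exact CCE Convergence

*Proof of Theorem 3.* Run IE with $\epsilon=H^{-r}/(r+1)!$. Consider the finite submatrix of $A$ with all deterministic deviations as rows and with columns $J$. Its value $v=\min_{\sigma\in\Delta(J)}\max_yA(y,\sigma)$ is less than $\epsilon$.

The value of a finite matrix game equals $\det B/(\mathbf1^T\operatorname{adj}(B)\mathbf1)$ for some square submatrix $B$ (Shapley and Snow, 1950). If $v>0$, then $B$ is nonsingular and has order at most $r$. In absolute value, the numerator is then at least $H^{-r}$ and the denominator is at most $(r+1)!$. This gives $v\ge\epsilon$, a contradiction.

So the polytope $\{\sigma\in\Delta(J):A(y,\sigma)\le0\text{ for all }y\}$ is nonempty. Its defining inequalities have polynomial bit length. A point outside the simplex is separated directly. For a point in the simplex, one JPSRO(CCE) iteration either confirms membership or finds a violated inequality. A point of such a polytope can be found in polynomial time from this separation oracle (Grötschel et al., 1988, Theorem 6.4.1), and any such point is an exact CCE. ∎

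### B.3 Proof of CE Convergence

The recursion and the telescoping sum below follow Dagan et al. (2024) and Peng and Rubinstein (2024). IE replaces their no-regret learners, which need direct access to the strategy sets.

*Proof of Theorem 4.* Let $k=\lceil1/\epsilon\rceil+1$ and $\epsilon'=\epsilon^2/2$, so that $1/k+\epsilon'\le\epsilon$. A *stack* is a tuple $\mathbf x=(x^1,\dots,x^k)$ in which each $x^i$ gives every player a mixture $x^i_p$ of known policies. It defines a product distribution

$$\mu^{\mathbf x}=\bigotimes_p\frac1k\sum_ix_p^i.$$

We define a procedure Solve$(x^1,\dots,x^{i-1})$ that returns a distribution over stacks with the given prefix. A complete stack is returned as a point mass. Otherwise, run IE with accuracy $\epsilon'$ on the following matrix, whose columns are distributions $\xi$ over such stacks:

$$A_i\big((p,\pi_p'),\xi\big)=\mathbb E_{\mathbf x\sim\xi}\big[G_p(\pi_p',\mu^{\mathbf x}_{-p})-G_p(x_p^i,\mu^{\mathbf x}_{-p})\big].$$

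Return the resulting mixture of columns. The matrix $A_i$ has entries in $[-1,1]$ and rank at most $r$, and its two operations are implemented as follows.

- For Col$(\lambda)$, let $x^i$ consist of the conditional distributions of $\lambda$, as in (1), and return $\xi=$ Solve$(x^1,\dots,x^i)$. Then $A_i(\lambda,\xi)=0$.
- For Row, each player $p$ needs a BR to one known distribution of the other players. The MS outputs that distribution while always recommending $\pi_p^0$ to $p$. This costs $n\le r$ iterations of JPSRO(CE) in total.

There are at most $2(T+1)^{k-1}$ runs of IE, where $T=O(r\log(2r/\epsilon))$. Each uses $O(rT^2)$ iterations for its own Row calls. This gives the stated bound.

The final output is $\sigma=\mathbb E\,\mu^{\mathbf x}$, with $\mathbf x$ drawn from the root call. Draw $\mathbf x$ by descending the recursion tree according to the returned weights, and let $\mathcal F_i$ record the first $i$ steps. Then $\mathcal F_i$ determines $x^i$. Fix $p$ and put

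$$V_i=\max_{\pi_p'}\mathbb E\big[G_p(\pi_p',\mu^{\mathbf x}_{-p})\mid\mathcal F_i\big]\in[0,1].$$

Theorem 1, applied at depth $i-1$, gives $\mathbb E\,G_p(x_p^i,\mu^{\mathbf x}_{-p})\ge\mathbb EV_{i-1}-\epsilon'$.

For any map $\phi$, the image of the distribution $x_p^i$ under $\phi$ is determined by $\mathcal F_i$. Its expected payoff against $\mu^{\mathbf x}_{-p}$ is thus at most $\mathbb EV_i$. Since $\mu^{\mathbf x}$ is a product, the gain from $\phi$ under $\sigma$ is at most

$$\frac1k\sum_{i=1}^k\big(\mathbb EV_i-\mathbb EV_{i-1}+\epsilon'\big)\le\frac1k+\epsilon'\le\epsilon.\qquad∎$$

## C Proof of the CE Lower Bound

Notation in this appendix is local. The idea of a number that BRs can only increment comes from Zhang and Sandholm (2024). To handle arbitrary mixtures in a small tree, we combine it with fingerprints modulo primes (Karp and Rabin, 1987) and with the hashed dyadic intervals used in quantile sketches (Cormode and Muthukrishnan, 2005).

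### C.1 Encoding Numbers

A *number* is an element of $\{0,\dots,2^k-1\}$. Write $x^{(j)}=\lfloor x/2^j\rfloor$, and set

$$\theta=\frac1{16(k+1)},\qquad\eta=\frac\theta{2k},\qquad\beta=\frac\theta{10k}.$$

Let $\mathcal P$ consist of the first $\lceil k/\beta\rceil$ odd primes, all of size $\mathrm{poly}(k)$. Two distinct numbers are congruent modulo at most a $\beta$ fraction of them.

A *probe* is a pair $q=(j,p)$ with $0\le j<k$ and $p\in\mathcal P$. Its value at $x$ is

$$f_q(x)=x^{(j)}\bmod2p.$$

The parity of this value is bit $j$ of $x$. A *question* is an ordered pair of probes, and so has two answer slots. A *sheet* $\alpha$ assigns a value in $\{0,\dots,2p-1\}$ to each slot $s$ of each question, where $q(s)=(j,p)$ is the probe of that slot. The truthful sheet $[x]$ has entries $f_{q(s)}(x)$.

Give all slots the same weight $\omega$, with total weight $k$. The slots of each probe then have total weight $1/|\mathcal P|$. Define

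$$D(\alpha,y)=\omega\sum_s\mathbf1[\alpha_s\ne f_{q(s)}(y)],\qquad E(\alpha,y)=\omega\sum_s\mathbf1[\alpha_s\text{ is odd and }f_{q(s)}(y)=\alpha_s-1].$$

Both lie in $[0,k]$. The probes with $j=0$ show that

$$D([x],y)\ge1-\beta\quad\text{if }x\ne y.\tag{6}$$

If $y<x$, there is exactly one $j$ for which $x^{(j)}$ is odd and $y^{(j)}=x^{(j)}-1$. If $y\ge x$, there is none. Such a $j$ contributes $1$ to $E([x],y)$, and every other $j$ contributes at most $\beta$. Thus

$$\mathbf1[y<x]\le E([x],y)\le\mathbf1[y<x]+k\beta.\tag{7}$$

For $0\le i<k$, let $F_i(y)$ be $y$ with bit $i$ set to one and all lower bits cleared. The value $f_{(j,p)}(F_i(y))$ is determined by $f_{(\max(i,j),p)}(y)$. Indeed, for $j>i$ the two values are equal. For $j\le i$, set the last bit of $f_{(i,p)}(y)$ to one and multiply by $2^{i-j}$ modulo $2p$.

### C.2 The Game

A *type* $\tau$ specifies $0\le i<k$, $p\in\mathcal P$, $0\le v<2p$, and one of two kinds. It determines a bucket $B_\tau$ and a penalty $Z_\tau$.

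- An *interval type* has $v$ odd, $B_\tau=\{y:f_{(i,p)}(y)=v\}$ and $Z_\tau=0$.
- A *point type* has $B_\tau=\{y:f_{(0,p)}(y)=v\}$, and $Z_\tau(y)$ counts the zeros among the $i$ lowest bits of $y$.

For both kinds,

$$y\in B_\tau\text{ and }Z_\tau(y)=0\quad\Longrightarrow\quad F_i(y)\le y+1.\tag{8}$$

Let $\mathcal T$ be the set of types. A type chooses one of four *modes* and a sheet $\alpha$. Its score against a number $y$ is

$$\begin{aligned}
S_\tau(\text{out},\alpha,y)&=0,\\
S_\tau(\text{start},\alpha,y)&=-6,\\
S_\tau(\text{quiet},\alpha,y)&=\mathbf1[y\in B_\tau]\big(1-10Z_\tau(y)-10D(\alpha,F_i(y))\big)-\theta,\\
S_\tau(\text{loud},\alpha,y)&=S_\tau(\text{quiet},\alpha,y)+\eta\big(E(\alpha,y)-\tfrac23\big).
\end{aligned}$$

Every score is at most $1$. Each is a sum of $\mathrm{poly}(k)$ terms, and each term depends on at most one slot of $\alpha$ and at most two probes of $y$. Grouping the terms, we can write the score in mode $m$ as

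$$S_\tau(m,\alpha,y)=\sum_{Q,Q'}s_{\tau,m,Q,Q'}\big(\alpha_Q,[y]_{Q'}\big).$$

Here $Q$ and $Q'$ range over questions. The functions $s$ are defined on all pairs of answers and are bounded in absolute value by some $W=\mathrm{poly}(k)$.

The game is symmetric. Chance gives each player an independent uniform type, and the player chooses a mode. Chance then gives each player an independent uniform question, and the player answers it. Neither player observes anything about the other.

A player with type $\tau$, mode $m$, question $Q$ and answer $\alpha_Q$ receives $\frac12+\frac{R}{4W}$. If the opponent has question $Q'$, then $R$ is defined as follows.

- If the opponent is out or quiet, $R=0$.
- If the opponent is loud and answers $\alpha'_{Q'}$, then $R=s_{\tau,m,Q,Q'}(\alpha_Q,\alpha'_{Q'})$.
- If the opponent chose start, $R$ is $s_{\tau,m,Q,Q'}(\alpha_Q,[0]_{Q'})$ minus the average of $s_{\tau,m,Q,Q'}(\alpha_Q,\cdot)$ over all answers to $Q'$.

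The tree has perfect recall, $\mathrm{poly}(k)$ nodes and payoffs in $[0,1]$. A deterministic policy $a$ amounts to a pair $a_\tau$, consisting of a mode and a sheet, for each type.

Call a deterministic policy $b$ *$t$-valid* if it never uses start, has at least one loud type, and gives each loud type a sheet $[y]$ with $y\le t$. Let $\nu_b$ be the measure that counts these numbers $y$ with multiplicity. For the uniform policy, let $\nu_b$ put mass $|\mathcal T|/4$ on the number $0$. In both cases the total mass satisfies $|\nu_b|\ge1$, and the payoff of a deterministic $a$ against $b$ is

$$G(a,b)=\frac12+\gamma\sum_\tau\sum_y\nu_b(y)\,S_\tau(a_\tau,y),\tag{9}$$

for a fixed $\gamma=1/\mathrm{poly}(k)$. For uniform $b$, this holds because the average subtracted in the start mode cancels the contribution of the loud mode.

### C.3 Best Responses Advance Slowly

**Lemma 4.** Let $t\le2^k-2$. Every deterministic BR to a mixture of $t$-valid policies and the uniform policy is $(t+1)$-valid.

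*Proof.* Average the measures $\nu_b$ over the mixture and normalize. This gives a distribution $\mu$ on $\{0,\dots,t\}$. By (9), a BR maximizes the expected score against $y\sim\mu$ separately for each type. In particular, it never uses start.

**Quiet and loud types are truthful.** Consider such a type, with sheet $\alpha$. Its expected score is at least zero, and the loud term is at most $\eta k=\theta/2$. Hence

$$\mu(B_\tau)\ge\theta/2,\qquad\mathbb E\big[Z_\tau(y)+D(\alpha,F_i(y))\mid y\in B_\tau\big]\le\tfrac1{10}.$$

Draw $y$ and $y'$ independently from $\mu$ conditioned on $B_\tau$. The triangle inequality for Hamming distance and (6) give

$$\Pr[F_i(y)\ne F_i(y')]\le\frac{2}{10(1-\beta)}\le\frac14.$$

So some number $x$ satisfies

$$\Pr[F_i(y)=x\mid y\in B_\tau]\ge\tfrac34.\tag{10}$$

The event $Z_\tau(y)>0$ has conditional probability at most $1/10$. Thus some $y\in B_\tau$ in the support of $\mu$ has $F_i(y)=x$ and $Z_\tau(y)=0$. By (8), $x\le t+1$.

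If a slot of $\alpha$ differed from $[x]$, correcting it would raise the expected score by at least

$$\omega\Big(10\,\mu(B_\tau)\big(\tfrac34-\tfrac14\big)-\eta\Big)>0.$$

Therefore $\alpha=[x]$.

**Some type is loud.** Let $z$ be the least number with $\mu(y\le z)\ge3/4$. Then $z\le2^k-2$ and $\mu(y\ge z)>1/4$. The numbers $y\ge z$ split into the singleton $\{z\}$ and the intervals $\{y:y^{(i)}=z^{(i)}+1\}$, one for each $i<k$ with $z^{(i)}$ even. One of these at most $k+1$ parts, say $Y$, has $\mu(Y)\ge4\theta$.

If $Y$ is one of the intervals, use its index $i$ and the interval kind. If $Y=\{z\}$, use the point kind, and let $i<k$ be the number of trailing ones of $z$. In both cases the penalty vanishes on $Y$, and $F_i$ is constant on $Y$ with a value $x>z$.

For each prime, one choice of $v$ gives a bucket containing $Y$. A number outside $Y$ lies in this bucket for at most a $\beta$ fraction of the primes. So some type $\tau$ has $Y\subseteq B_\tau$ and $\mu(B_\tau\setminus Y)\le\beta$. For this type, being quiet with sheet $[x]$ scores at least

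$$4\theta-20k\beta-\theta=\theta>0.$$

The type is therefore quiet or loud in every BR. Since $Y$ carries more than half of $\mu(B_\tau)$, the number in (10) is this $x$, and the sheet is $[x]$. By (7), $\mathbb E\,E([x],y)\ge\mu(y<x)\ge3/4>2/3$. So loud is strictly better than quiet. ∎

### C.4 The Population Supports No Approximate CE

For a valid policy $a$, let $\phi(a)$ change every loud mode to quiet and keep all sheets. For the uniform policy, let $\phi$ return the policy that is always out.

**Lemma 5.** If each of $a$ and $b$ is valid or uniform, then

$$\big[G(\phi(a),b)-G(a,b)\big]+\big[G(\phi(b),a)-G(b,a)\big]\ge\gamma\eta/4.$$

*Proof.* If both are valid, (9) and (7) show that the left side equals

$$\gamma\eta\sum_{x,y}\nu_a(x)\nu_b(y)\Big(\tfrac43-E([x],y)-E([y],x)\Big)\ \ge\ \gamma\eta\,|\nu_a||\nu_b|\Big(\tfrac13-2k\beta\Big)\ \ge\ \frac{\gamma\eta}4.$$

Otherwise, by symmetry, let $a$ be uniform. Each of its types has average score at most $(0-6+1+1)/4=-1$, so the first bracket is at least $\gamma|\mathcal T||\nu_b|$. If $b$ is also uniform, the second bracket is positive. If $b$ is valid, the second bracket is at least $-\gamma\eta k|\nu_b||\mathcal T|/4$. In either case the sum is at least $\gamma/2$. ∎

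*Proof of Theorem 5.* Every BR in JPSRO responds to a mixture of policies in the opponent's population, and a stochastic BR is a mixture of deterministic BRs. By Lemma 4 and induction, at each iteration $t<2^k$ every policy in either population is uniform or a mixture of $t$-valid policies.

Extend $\phi$ linearly to mixtures of valid policies. Averaging Lemma 5 over any distribution on $\Pi^{0:t}$ shows that one of the two players gains at least $\gamma\eta/8$ by applying $\phi$. So no such distribution is an $\epsilon$-CE for $\epsilon=\gamma\eta/9=1/\mathrm{poly}(k)$. ∎
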